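# Two-point priors for a bounded location parameter: half a derivative and three sharp tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A location parameter in $[0,m]$ is estimated from $n$ independent observations under a smooth convex loss with positive second derivative. For smooth densities, a prior on the two endpoints is known to be least favourable when $m$ is small. We determine how much smoothness this takes. Consider the class of densities whose square root has $L^2$ modulus of continuity $O(\omega)$. Every density in the class has a least favourable endpoint prior for all small $m$ if and only if $\int_0^1\omega(t)^2t^{-2}dt<\infty$; for a set of $m$ of positive measure if and only if $\int_0^1\omega(t)^4t^{-3}dt<\infty$; and for at least one $m$ if and only if $\omega(t)=O(\sqrt t)$. The counterexamples are positive continuous perturbations of the normal density. When the last condition fails, there is one for which no least favourable prior on any interval $[0,m]$ has an atom.

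*2020 Mathematics Subject Classification*: Primary 62C20; Secondary 62C10, 42A55.

*Key words and phrases*: least favourable prior, bounded parameter, Hellinger distance, Zygmund class, lacunary series.

## 1. Introduction

When a parameter is confined to a short interval, the least favourable prior usually sits on the two endpoints. For a normal mean this was shown by Casella and Strawderman [8] under square loss, and by Bischoff, Fieger and Wulfert [6] under Linex loss. On longer intervals the prior for square loss is still finitely supported; see Barletta and Dytso [4] for recent bounds on the size of its support.

Results for whole classes of models were obtained by DasGupta [10] (multiparameter families), Eichenauer-Herrmann and Ickstadt [13] (location families), and Eichenauer-Herrmann and Fieger [12], Bischoff [5] and van Eeden and Zidek [11] (scale families). See also Bader and Bischoff [3] and the review [16]. Boratyńska [7] covers a large class of smooth, possibly asymmetric losses, assuming that the density has two dominated derivatives in the parameter. Her proof shows that the risk is convex. These papers give sufficient conditions. We know of no work that identifies the smoothness required, or describes what happens below it. Compton and Valiant [9] study a different question for irregular location families, namely whether two-point bounds give the right rate.

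We show that for location families the critical smoothness is half a derivative of the square root of the density. At this level the two-point property disappears in three stages, each governed by an exact test. The set of lengths for which it holds can first become nowhere dense, then Lebesgue null, and finally empty.

The proof replaces convexity of the risk by a bound on second differences of the two-point Bayes risk. This brings in classical ideas about Zygmund's smooth functions: the square integral condition of Weiss and Zygmund [19], the martingale of dyadic slopes (Anderson and Pitt [2]), Riesz's rising sun argument, and lacunary series as extremal examples [20]. Our statement on Hausdorff dimension is in the spirit of Makarov [15].

Let $X_1,\dots,X_n$ be independent with Lebesgue density $f(x-\theta)$, where $\theta\in[0,m]$. Write $p_\theta(x)=\prod_i f(x_i-\theta)$ and $g_\theta=\sqrt{p_\theta}$. Throughout, the loss satisfies the following assumptions.

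**L1.** $L(\theta,a)=h(c(\theta)(\tau(\theta)-a))$.

**L2.** $h:\mathbb R\to[0,\infty)$ is $C^3$, with $h(0)=0$ and $h''>0$.

**L3.** $c$ and $\tau$ are $C^2$ on $[0,\infty)$, with $c>0$ and $\tau'>0$.

For $\tau(\theta)=\theta$ these are the losses of [7], including square and Linex loss. The choice $\tau(\theta)=\sigma_0e^\theta$ covers a scale parameter of positive observations, after taking logarithms.

Estimators take values in $[\tau(0),\tau(m)]$. The risk is $R(\theta,\delta)$, and $r(\Pi)=\inf_\delta\int R(\theta,\delta)\,\Pi(d\theta)$. A prior on $[0,m]$ is *least favourable* if it maximizes $r$. We need the standard criterion [14, Chapter 5, Theorem 1.4].

**THEOREM 1.** *If $\delta$ is Bayes for $\Pi$ and $R(\theta,\delta)\le r(\Pi)$ for all $\theta$, then $\delta$ is minimax and $\Pi$ is least favourable.* ∎

Let $\Pi_\beta$ have mass $\beta$ at $0$ and $1-\beta$ at $m$. For given $n$ and $L$ put
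$$S(f)=\{m>0:\ \text{some }\Pi_\beta\text{ is least favourable on }[0,m]\}.$$
Smoothness is measured by
$$\omega_f(t)=\sup_{|s|\le t}\big\|\sqrt{f(\cdot-s)}-\sqrt f\,\big\|_2 .$$
This function is nondecreasing and subadditive. Squared Hellinger distance is subadditive over products, so
$$D(t):=\|g_t-g_0\|_2^2\le n\,\omega_f(|t|)^2 .$$

A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ with $\omega(0+)=0$ and $\omega(t)/t$ nonincreasing. Let $\mathcal F_\omega$ be the class of densities for which $\omega_f/\omega$ is bounded on $(0,1]$. The three tests are:

**F1.** $\int_0^1\omega(t)^2t^{-2}\,dt<\infty$.

**F2.** $\int_0^1\omega(t)^4t^{-3}\,dt<\infty$.

**F3.** $\sup_{0<t\le1}\omega(t)^2/t<\infty$.

By monotonicity, they say that the sequence $\gamma_k=2^k\omega(2^{-k})^2$ lies in $\ell^1$, $\ell^2$ and $\ell^\infty$, respectively. Each therefore implies the next. Condition **F1** for $\omega_f$ means that $\sqrt f$ belongs to the Sobolev space $H^{1/2}(\mathbb R)$; see [1].

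## 2. Main result

**THEOREM 2.** *Fix $n\ge1$, a loss satisfying* **L1**–**L3**, *and a modulus $\omega$.*

(i) *$S(f)$ contains an interval $(0,M_f)$ for every $f\in\mathcal F_\omega$ if and only if* **F1** *holds.*

(ii) *$S(f)$ has positive Lebesgue measure for every $f\in\mathcal F_\omega$ if and only if* **F2** *holds.*

(iii) *$S(f)$ is nonempty for every $f\in\mathcal F_\omega$ if and only if* **F3** *holds.*

Necessity is shown by the examples of Section 3. Sufficiency holds in the following stronger form, in which $f$ need not be positive, bounded or continuous.

**THEOREM 3.** *Assume* **L1**–**L3**.

(i) *There is $\varepsilon>0$, depending only on the loss, such that $m\in S(f)$ whenever*
$$0<m\le\varepsilon,\qquad nm\int_0^m\frac{\omega_f(t)^2}{t^2}\,dt\le\varepsilon .$$

(ii) *If $\omega_f$ satisfies* **F2**, *there is $C=C(f,n,L)$ such that $(0,M)\setminus S(f)$ has measure at most $\exp(-1/(CM^2))$ for all small $M$.*

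(iii) *If $\omega_f$ satisfies* **F3**, *then $S(f)\cap(0,M)$ has Hausdorff dimension one for every $M>0$.*

The proof rests on three lemmas. For a function $A$ write
$$Q_tA(s)=\frac{A(s)-A(s-t)}t,\qquad \Delta_tA(s)=A(s+t)-2A(s)+A(s-t).$$
These are linked by
$$Q_tA(s)-Q_{2t}A(s)=\frac{\Delta_tA(s-t)}{2t}.\tag{2.1}$$
For $\psi\in C^2[0,1]$ define $\Psi(0,0)=0$ and
$$\Psi(y,z)=(y^2+z^2)\,\psi\Big(\frac{z^2}{y^2+z^2}\Big),\qquad A_\psi(s)=\int\Psi(g_0,g_s)\,dx .$$

**LEMMA 1.** *The function $A=A_\psi$ is continuous, and $|A|\le2\|\psi\|_\infty$. For all real $s,t$, each of the following is at most $C\|\psi\|_{C^2}D(t)$ in absolute value, with $C$ an absolute constant:*

(a) $\Delta_tA(s)$;

(b) $A(s-t)-A(s)-\int\partial_1\Psi(g_0,g_s)(g_t-g_0)$;

(c) $A(s-t)-A(s)-\int\partial_2\Psi(g_0,g_s)(g_{s-t}-g_s)$;

(d) $A(t)-A(0)$.

*Proof.* The function $\Psi$ is homogeneous of degree two and is $C^2$ away from the origin. Its Hessian is homogeneous of degree zero, hence bounded by $C\|\psi\|_{C^2}$. Thus $\nabla\Psi$ is Lipschitz on $\mathbb R^2$ with such a constant. Continuity of $A$ follows from continuity of translation in $L^2$, and the bound on $|A|$ is immediate.

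Translation invariance gives $\int\Psi(g_t,g_s)=A(s-t)$. Taylor's formula now gives (b) and (c). Invariance also turns a second difference into a mixed difference:
$$\Delta_tA(s)=\int\big[\Psi(g_0,g_{s+t})-\Psi(g_0,g_s)-\Psi(g_t,g_{s+t})+\Psi(g_t,g_s)\big].\tag{2.2}$$
The integrand is bounded by $C\|\psi\|_{C^2}|g_t-g_0|\,|g_{s+t}-g_s|$, so the Cauchy–Schwarz inequality gives (a).

For (d), use (b) with $s=0$ and $-t$ in place of $t$, noting that $\partial_1\Psi(g_0,g_0)=g_0\,\partial_1\Psi(1,1)$ and $\int g_0(g_{-t}-g_0)=-D(t)/2$. ∎

Next we rescale the problem. Put $\kappa_0=\frac12h''(0)c(0)^2\tau'(0)^2$. For $u,v,\lambda,\beta\in[0,1]$ let
$$\ell_m(u,v)=\frac{L\big(mu,\ \tau(0)+v(\tau(m)-\tau(0))\big)}{\kappa_0m^2},\qquad \ell_0(u,v)=(u-v)^2,$$
$$\psi_{\beta,m}(\lambda)=\min_{0\le v\le1}\big[\beta(1-\lambda)\ell_m(0,v)+(1-\beta)\lambda\,\ell_m(1,v)\big].$$
Write $A_{\beta,m}$ for $A_{\psi_{\beta,m}}$. Then
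$$A_{\beta,m}(s)=\int\min_v\big[\beta p_0\ell_m(0,v)+(1-\beta)p_s\ell_m(1,v)\big]dx,\qquad r(\Pi_\beta)=\kappa_0m^2A_{\beta,m}(m).\tag{2.3}$$

**LEMMA 2.** *The function $\ell_m(u,v)$ is $C^1$ in $(m,u,v)\in[0,\infty)\times[0,1]^2$. In particular, for $m,m'$ in a bounded interval and all $\beta,s$,*
$$|A_{\beta,m}(s)-A_{\beta,m'}(s)|\le C|m-m'|.\tag{2.4}$$
*For $0<\beta<1$ we have $\psi_{\beta,m}\in C^3[0,1]$ and $\psi_{\beta,m}''<0$. The $C^3$ norm is bounded uniformly for $m\in[0,1]$ and $\beta\in[\frac14,\frac34]$.*

*Proof.* Write $\tau(t)-\tau(0)=t\sigma(t)$ and $h(z)=z^2h_1(z)$, where $\sigma$ and $h_1$ are $C^1$. With $y=c(mu)[u\sigma(mu)-v\sigma(m)]$ we have $\ell_m=y^2h_1(my)/\kappa_0$, also for $m=0$. This proves the first assertion, and (2.4) follows from (2.3). Moreover
$$\partial_v^2\ell_m=h''(my)\,c(mu)^2\sigma(m)^2/\kappa_0>0,$$
and both $\partial_v^2\ell_m$ and $\partial_v^3\ell_m$ are jointly continuous.

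The minimizer $v=v(\lambda)$ is the unique root of
$$\beta(1-\lambda)\partial_v\ell_m(0,v)+(1-\beta)\lambda\,\partial_v\ell_m(1,v)=0,$$
since the left side increases in $v$, is nonpositive at $0$ and is nonnegative at $1$. By the implicit function theorem $v(\lambda)$ is $C^2$, with uniform bounds in the stated range. The same is then true of
$$\psi_{\beta,m}'=(1-\beta)\ell_m(1,v)-\beta\ell_m(0,v).$$
Finally,
$$\psi_{\beta,m}''=-\frac{[(1-\beta)\partial_v\ell_m(1,v)-\beta\,\partial_v\ell_m(0,v)]^2}{\beta(1-\lambda)\partial_v^2\ell_m(0,v)+(1-\beta)\lambda\,\partial_v^2\ell_m(1,v)}.$$
This is negative, because $\partial_v\ell_m(1,v)\le0\le\partial_v\ell_m(0,v)$ and the two never vanish together. ∎

The next lemma reduces minimaxity to a one-sided bound on difference quotients at a single point.

**LEMMA 3.** *There is $\eta\in(0,1]$, depending only on the loss, with the following property. Suppose that*
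$$0<m\le\eta,\qquad D(t)\le\eta t/m\quad(0<t\le m),\tag{2.5}$$
*and let $\beta$ maximize $A_{\beta,m}(m)$ over $[0,1]$. Then $\beta\in[\frac14,\frac34]$. If also*
$$Q_tA_{\beta,m}(m)\ge-\frac1{20m}\quad(0<t\le m/2),\tag{2.6}$$
*then $\Pi_\beta$ is least favourable and its Bayes estimator is minimax.*

*Proof.* Here $o(1)$ denotes a quantity tending to zero with $\eta$, uniformly in everything but the loss. For $0\le t\le m$ we have $\|p_t-p_0\|_1\le2\sqrt{D(t)}=o(1)$. By Lemma 2, $\ell_m=\ell_0+o(1)$ and $\partial_u\ell_m=2(u-v)+o(1)$. Hence $A_{\beta',m}(m)=\beta'(1-\beta')+o(1)$ for all $\beta'$. The maximizer is therefore $\beta=\frac12+o(1)$, and the maximum is $\frac14+o(1)$.

Let $v(x)$ be the minimizer in (2.3) for $s=m$, chosen arbitrarily where $p_0=p_m=0$. It is the rescaled Bayes estimator. We have
$$A_{\beta,m}(m)=\tfrac14+\int(v-\tfrac12)^2p_0+o(1).$$
It follows that $\int vp_t=\frac12+o(1)$ for $0\le t\le m$.

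The rescaled risk is $\rho(u)=\int\ell_m(u,v)p_{mu}$. By dominated convergence, the derivative of $A_{\beta,m}(m)$ in $\beta$ is $\rho(0)-\rho(1)$. It vanishes at the maximum, so $\rho(0)=\rho(1)=A_{\beta,m}(m)$.

Let $0<u\le\frac12$ and $t=mu$. Then
$$\rho(u)-\rho(0)=\int[\ell_m(u,v)-\ell_m(0,v)]p_t+\int\ell_m(0,v)(p_t-p_0).\tag{2.7}$$
The first integral is $u(u-1+o(1))\le-u/3$. For the second, use
$$p_t-p_0=2g_0(g_t-g_0)+(g_t-g_0)^2 .$$
The function associated with $\psi_{\beta,m}$ is $\Psi(y,z)=\min_v[\beta y^2\ell_m(0,v)+(1-\beta)z^2\ell_m(1,v)]$, so $\partial_1\Psi(g_0,g_m)=2\beta g_0\ell_m(0,v)$. By Lemma 1(b), the second integral is at most
$$\beta^{-1}[A_{\beta,m}(m-t)-A_{\beta,m}(m)]+CD(t)\le u/5+C\eta u .$$
Thus $\rho(u)<\rho(0)$ if $\eta$ is small.

For $\frac12\le u<1$ put $t=m(1-u)$ and compare with $\rho(1)$ in the same way, using Lemma 1(c) and $\partial_2\Psi(g_0,g_m)=2(1-\beta)g_m\ell_m(1,v)$. This gives
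$$\rho(u)-\rho(1)\le(1-u)(-\tfrac13+\tfrac15+C\eta)<0 .$$
Theorem 1 completes the proof. ∎

*Proof of Theorem 3.* (i) Put $I=\int_0^m\omega_f(s)^2s^{-2}ds$. Since $\omega_f(s)\ge\omega_f(t)/2$ for $s\ge t/2$,
$$\frac{D(t)}t\le4n\int_{t/2}^t\frac{\omega_f(s)^2}{s^2}\,ds\le4nI\qquad(0<t\le m).\tag{2.8}$$
So (2.5) holds if $4\varepsilon\le\eta$. Let $A=A_{\beta,m}$ with $\beta$ as in Lemma 3. Given $t\le m/2$, choose $N$ with $T=2^Nt\in(m/2,m]$. By Lemma 1(d),
$$|Q_TA(m)|\le C\,[D(m)+D(m-T)]/T\le CnI .$$
By (2.1), Lemma 1(a) and the first inequality in (2.8),
$$|Q_tA(m)-Q_TA(m)|\le C\sum_{j=0}^{N-1}\frac{D(2^jt)}{2^jt}\le CnI .$$
The constants depend only on the loss, and $nI\le\varepsilon/m$. Hence (2.6) holds for small $\varepsilon$.

In the remaining parts, constants may depend on $f$ and $n$. In both parts $D(t)\le Ct$, so (2.5) holds for all small $m$.

(ii) The Sobolev space $\mathcal H=H^3(0,1)$ is a Hilbert space, with continuous embeddings $C^3[0,1]\subset\mathcal H\subset C^2[0,1]$. Define $\Lambda(s)\in\mathcal H$ by $\langle\Lambda(s),\psi\rangle=A_\psi(s)$. Lemma 1(a) gives $\|\Delta_t\Lambda(s)\|\le CD(t)$.

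For $s\in[0,1)$, let $Y_k(s)$ be the slope of the chord of $\Lambda$ over the dyadic interval of length $2^{-k}$ containing $s$. Then $(Y_k)$ is an $\mathcal H$-valued martingale under Lebesgue measure. Its increment $Y_k-Y_{k-1}$ equals $\pm2^{k-1}\Delta_{2^{-k}}\Lambda$, evaluated at the midpoint of the parent interval. Therefore
$$\|Y_k-Y_{k-1}\|\le d_k:=C2^k\omega_f(2^{-k})^2,\qquad \sum d_k^2<\infty .$$
So $Y_k$ converges in $L^2$ and almost everywhere to some $Y$. Put $q=\|Y\|$.

The identity $A_\psi(s')-A_\psi(s)=\int_s^{s'}\langle Y,\psi\rangle$ holds at dyadic points of $[0,1]$, and by continuity at all points. For $0<t\le m\le1$ and $\beta\in[\frac14,\frac34]$, Lemma 2 now gives
$$|Q_tA_{\beta,m}(m)|\le Cq^*(m),\qquad q^*(m)=\sup_{0<t\le m}\frac1t\int_{m-t}^mq .$$

Pinelis [17, Theorem 3.5] proved that a Hilbert space martingale with increments bounded by $d_k$ satisfies
$$P\Big(\sup_k\|Y_k-Y_0\|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2\sum d_k^2}\Big).$$
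Combining this with the Hardy–Littlewood inequality, we get for large $y$
$$|\{q^*>y\}|\le\frac Cy\int_{\{q>y/2\}}q\le e^{-y^2/C'} .$$
If $M$ is small and $m\in(0,M)\setminus S(f)$, then (2.6) fails, so $q^*(m)>1/(20CM)$. This proves (ii).

(iii) Let $m\in[0,1]$ and $\beta\in[\frac14,\frac34]$. Iterating (2.1) until the step lies in $(\frac12,1]$, and using Lemma 1(a), we get $|Q_tA_{\beta,m}(s)|\le C\log(e/t)$ for all $s$ and $0<t\le1$. Put
$$V(m)=\max_{1/4\le\beta\le3/4}A_{\beta,m}(m),\qquad0\le m\le1 .$$
By (2.4), $V$ has modulus of continuity $O(t\log(e/t))$. By (2.4) and Lemma 1(d), $V(m)\ge V(0)-C_1m$ for some $C_1>0$. Define
$$G(m)=V(m)+(C_1+1)m,\qquad G^*(m)=\max_{[0,m]}G,\qquad E=\{G=G^*\}.$$

Let $m\in E$ be small and positive, and take $\beta$ from Lemma 3. For $0<t\le m$,
$$A_{\beta,m}(m-t)\le V(m-t)+Ct\le V(m)+C't=A_{\beta,m}(m)+C't .$$
Thus (2.6) holds, and $E\cap(0,M)\subset S(f)$ for small $M$.

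The function $G^*$ is continuous, nondecreasing and locally constant off the closed set $E$. Its Stieltjes measure is therefore carried by $E$. This measure gives $(0,M)$ mass at least $M$, and gives any interval of length $t$ mass $O(t\log(e/t))$. The mass distribution principle shows that $E\cap(0,M)$ has dimension one. ∎

*Remark.* Theorem 2 concerns classes of densities, and a particular density can do better than its modulus guarantees. The uniform density satisfies only **F3**. But for it, as for any density of bounded variation, $D(t)\le\|p_t-p_0\|_1=O(t)$. The last integral in (2.7) is then $O(mu)$, so all short intervals have the two-point property.

## 3. Examples

Let $\varphi$ be the standard normal density. The next theorem completes the proof of Theorem 2.

**THEOREM 4.** *Let $\omega$ be a modulus and $0<\varepsilon<1$. In each case below there is a continuous $f\in\mathcal F_\omega$ with $|f/\varphi-1|\le\varepsilon$ for which the conclusion holds for every $n\ge1$ and every loss satisfying* **L1**–**L3**.

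(i) *If* **F1** *fails, $S(f)$ is nowhere dense.*

(ii) *If* **F2** *fails, $S(f)$ has Lebesgue measure zero.*

(iii) *If* **F3** *fails, then for every $m>0$ least favourable priors on $[0,m]$ exist, and none has an atom. In particular $S(f)$ is empty.*

We first record some routine facts. For a probability measure $\mu$ on $[0,m]$, let $d(\mu)$ be the unique minimizer of $a\mapsto\int L(\theta,a)\,\mu(d\theta)$. It lies in $[\tau(0),\tau(m)]$ and is weakly continuous in $\mu$.

**LEMMA 4.** *For any $f$, least favourable priors exist and $S(f)$ is closed in $(0,\infty)$. Suppose $f$ is positive and continuous, $\Pi$ is least favourable, and $\delta$ is obtained by applying $d$ to the posterior. Then $\delta$ is continuous, $r(\Pi)>0$, and $R(\theta,\delta)\le r(\Pi)$ on $[0,m]$, with equality at each atom of $\Pi$.*

*Proof.* Risk functions are continuous. So $r$ is upper semicontinuous on the weakly compact set of priors, and attains its maximum. If priors on $[0,1]$ are transported by $\theta=mu$, their Bayes risks are continuous in $m$, uniformly in the prior. This follows from Lemma 2 and continuity of translation in $L^1$. Hence $\max_\Pi r(\Pi)$ and $\max_\beta r(\Pi_\beta)$ are continuous in $m$, and $S(f)$ is the set where they agree.

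Now let $f$ be positive and continuous. The posterior, and hence $\delta$, is continuous in $x$, and $r(\Pi)\ge r(\Pi_{1/2})>0$. Mix $\Pi$ with the point mass at $\theta$, with weights $1-s$ and $s$, and let $\delta_s$ be the Bayes estimator. Maximality gives
$$r(\Pi)\ge(1-s)r(\Pi)+sR(\theta,\delta_s),$$
so $R(\theta,\delta_s)\le r(\Pi)$. As $s\to0$ we have $\delta_s\to\delta$ pointwise, and thus $R(\theta,\delta)\le r(\Pi)$. Integrating against $\Pi$ gives equality at the atoms. ∎

The first two examples are built from lacunary series. Let $(b_k)_{k\ge0}$ be bounded and nonnegative, and put
$$a_k=(2^{-k}b_k)^{1/2},\qquad W(x)=\sum_{k\ge0}a_k\cos2^kx,\qquad f=Z^{-1}\varphi e^{2W},\tag{3.1}$$
where $Z$ normalizes $f$. The function $W$ is bounded and Hölder continuous of order $\frac12$. The $2\pi$-periodization of $\varphi$ is bounded, so Parseval's identity gives
$$\omega_f(t)^2\le C\Big(t^2+\sum_ka_k^2\min(1,4^kt^2)\Big).\tag{3.2}$$
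From now on constants may depend on $f,n,m,\beta$ and the loss.

**LEMMA 5.** *If $f$ is given by* (3.1) *and $m\in S(f)$, then*
$$\sup_N\sum_{k\le N}b_k\sin2^km<\infty .\tag{3.3}$$

*Proof.* Let $\Pi_\beta$ be least favourable. Then $0<\beta<1$ by Lemma 4. Put $\psi=\psi_{\beta,m}$ and $A=A_{\beta,m}$. Moving the right atom to $m-t$ cannot increase the Bayes risk, so $(m-t)^2A_{\beta,m-t}(m-t)\le m^2A(m)$. With (2.4) this gives
$$Q_tA(m)\ge-C\qquad(0<t\le m/2).\tag{3.4}$$

We compare $A$ with $K(s)=\sum a_k^2\cos2^ks$. Differentiation gives
$$\Gamma(\xi,\xi'):=\frac{\partial^2\Psi(e^\xi,e^{\xi'})}{\partial\xi\,\partial\xi'}=-4e^{\xi+\xi'}(\lambda(1-\lambda))^{3/2}\psi''(\lambda),\qquad\lambda=\frac1{1+e^{2(\xi-\xi')}} .$$
By Lemma 2, $\Gamma>0$ and $\Gamma+|\nabla\Gamma|\le Ce^{\xi+\xi'}$. Put $\xi_\theta=\log g_\theta$, $U=\Gamma(\xi_0,\xi_m)$ and $\kappa=\int U>0$.

Let $0<t\le1$, $s=m-t$, $\mathbf 1=(1,\dots,1)$, and
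$$P_t(x)=\sum_{i=1}^n[W(x_i-t)-W(x_i)]=O(\sqrt t).$$
For $\theta$ in a bounded set,
$$\xi_{\theta+t}(x)-\xi_\theta(x)=P_t(x-\theta\mathbf 1)+O(t(1+|x|)).$$
The integrand in (2.2) equals $-\int_{\xi_0}^{\xi_t}\int_{\xi_s}^{\xi_m}\Gamma\,d\xi'd\xi$. The sides of this rectangle have length $O(\sqrt t(1+|x|))$, and on it $e^{\xi+\xi'}\le Ce^{-|x|^2/2+C|x|}$. Replacing $\Gamma$ by its value $U$ at a corner, we obtain
$$\Delta_tA(s)=-\int U(x)P_t(x)P_t(x-s\mathbf 1)\,dx+O(t^{3/2}).\tag{3.5}$$

The bound on $\nabla\Gamma$ and the Hölder continuity of $W$ also give $\|U(\cdot+y)-U\|_1\le C|y|^{1/2}$ for $|y|\le\pi$. Taking $y=\pi\zeta/|\zeta|^2$ shows that the Fourier transform satisfies
$$|\widehat U(\zeta)|\le C|\zeta|^{-1/2}\qquad(|\zeta|\ge1).$$

Now
$$P_t(x)=\sum_i\sum_k\alpha_k\sin2^k(x_i-t/2),\qquad\alpha_k=2a_k\sin2^{k-1}t .$$
The product in (3.5) expands into an absolutely convergent series of cosines with frequency vectors $2^je_i\pm2^ke_{i'}$, where the $e_i$ are the coordinate vectors. The frequency is zero exactly when $i=i'$, $j=k$ and the sign is minus. These terms add up to $\frac n2\sum\alpha_k^2\cos2^ks=-\frac n2\Delta_tK(s)$.

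Every other frequency has length at least $\max(1,2^{(j+k)/2-1})$. Those terms contribute to the integral at most
$$C\Big(\sum_k|\alpha_k|2^{-k/4}\Big)^2\le C\Big(\sum_k2^{-3k/4}\min(1,2^kt)\Big)^2\le Ct^{3/2}.$$
Hence $\Delta_t(A-\frac{n\kappa}2K)(m-t)=O(t^{3/2})$. Summing (2.1) over dyadic steps, we get
$$Q_{2^{-N}}A(m)=\tfrac{n\kappa}2\,Q_{2^{-N}}K(m)+O(1).$$

Finally, apply Taylor's formula to the terms of $K$ with $k\le N$, and bound the others trivially. This gives
$$Q_{2^{-N}}K(m)=-\sum_{k\le N}b_k\sin2^km+O\Big(\sum_kb_k2^{-|N-k|}\Big).$$
The error is bounded, so (3.4) implies (3.3). ∎

**LEMMA 6.** *Let $f$ be given by* (3.1). *If $\sum b_k=\infty$, then $S(f)$ is nowhere dense. If $\sum b_k^2=\infty$, then $S(f)$ is Lebesgue null.*

*Proof.* Write $T_N(m)$ for the sum in (3.3), and let $B\subset\mathbb R$ be the set where (3.3) holds. A shift by $2\pi$ times a dyadic rational changes only finitely many terms. So $B$ is invariant under a dense group of translations.

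Multiplication by $2$ permutes the residues $1,2,4$ modulo $7$. Therefore
$$T_N(2\pi/7)+T_N(4\pi/7)+T_N(8\pi/7)=\frac{\sqrt7}2\sum_{k\le N}b_k .$$
If $\sum b_k=\infty$, one of these three points lies outside $B$, and so the complement of $B$ is dense. The set $S(f)\subset B$ is closed in $(0,\infty)$, hence nowhere dense.

Now suppose $\sigma_N^2=\frac12\sum_{k\le N}b_k^2\to\infty$. Since $(b_k)$ is bounded, the central limit theorem of Salem and Zygmund [18] says that $T_N/\sigma_N$ is asymptotically standard normal when $m$ is uniform on $[0,2\pi]$. On $B$ we have $\limsup T_N/\sigma_N\le0$, so $B$ does not have full measure. A measurable set invariant under a dense group of translations is null or has full measure. Thus $B$ is null. ∎

*Proof of Theorem 4*(i) *and* (ii). If **F3** fails, both parts follow from (iii), which is proved independently below. So assume that $(\gamma_k)$ is bounded. Define
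$$\Omega(y)=\inf_{0<z\le1}(1+y/z)\,\omega(\sqrt z)^2 .$$
This function is concave and nondecreasing, and $\Omega(0)=0$. The two monotonicity properties of a modulus give $\omega(t)^2\le\Omega(t^2)\le2\omega(t)^2$.

Let $s_k$ be the slope of its chord over $[4^{-k-1},4^{-k}]$, and put $s_{-1}=0$. By concavity we may define $a_k^2=4^{-k}(s_k-s_{k-1})$ and $b_k=2^ka_k^2$. The function $y\mapsto\sum_ka_k^2\min(1,4^ky)$ is the integral from $0$ of the step function equal to $s_j$ on $(4^{-j-1},4^{-j})$. It is thus the polygon inscribed in $\Omega$ with nodes $4^{-j}$. Consequently
$$\sum_ka_k^2\min(1,4^kt^2)\le2\omega(t)^2,\qquad\gamma_j\le\sum_kb_k2^{-|j-k|}\le2\gamma_j .$$

The second relation shows that $(b_k)$ is bounded, and that $(b_k)\notin\ell^q$ if $(\gamma_k)\notin\ell^q$, for $q=1,2$. The first, together with (3.2) and $\omega(t)\ge t\omega(1)$, shows that the density (3.1) lies in $\mathcal F_\omega$. Multiplying all $a_k$ by a small positive constant ensures $|f/\varphi-1|\le\varepsilon$. Lemma 6 gives both conclusions. ∎

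For the last example we use short, rapidly oscillating wave packets. A Bayes estimator responds to the packets belonging to an atom of the prior, and this makes its risk larger half a period away from that atom.

Suppose **F3** fails. Let $(z_k)_{k\ge1}$ list the rationals, each infinitely often, and put $I_k=[z_k,z_k+2^{-k}]$. Fix a small $\varepsilon_0>0$. For numbers $t_k<2^{-k}$ that are integer powers of $\frac12$, set
$$a_k=\varepsilon_02^{-k}\omega(t_k),\qquad w_k(y)=a_k\sin\frac{\pi(y-z_k)}{t_k}\,\mathbf 1_{I_k}(y),$$
$$\eta_k=2\int w_k^2=2^{-k}a_k^2,\qquad\epsilon_k=t_k\Big(1+\sum_{j<k}a_j/t_j\Big).$$
The sequence $(\gamma_j)$ is unbounded and $\omega(0+)=0$. We can therefore choose the $t_k$ inductively so that
$$\epsilon_k\le\eta_k/k,\qquad a_k\le2^{-k}t_j\quad(j<k).\tag{3.6}$$

Put $W=\sum w_k$ and $f=Z^{-1}\varphi\,(1+W)$. The function $W$ is continuous and $|W|\le\varepsilon_0\omega(1)$. For $0<t\le1$,
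$$|W(y+t)-W(y)|\le\pi\sum_ka_k\min(1,t/t_k)\le\pi\varepsilon_0\,\omega(t).$$
So for small $\varepsilon_0$ we have $|W|\le\frac12$, $f\in\mathcal F_\omega$ and $|f/\varphi-1|\le\varepsilon$. By (3.6), $\sum_{j>k}a_j\le t_k$. Hence, uniformly in $y$,
$$(W-w_k)(y\pm t_k)-(W-w_k)(y)=O(\epsilon_k).\tag{3.7}$$

Fix $m>0$ and $\theta_1\in[0,m]$. Let $t=\pm t_k$, with a sign such that $\theta_1+t\in[0,m]$ for large $k$. For a prior $\nu$ on $[0,m]$, let $\nu_y(d\theta)\propto f(y+\theta_1-\theta)\,\nu(d\theta)$ be the posterior after the single observation $\theta_1+y$. Define
$$G_\nu(y)=L(\theta_1,d(\nu_y)),\qquad J_k(\nu)=\int G_\nu(y)[f(y-t)-f(y)]\,dy,$$
$$\kappa_\nu(y)=\frac{\nu_y\{\theta_1\}\,L'(\theta_1,d(\nu_y))^2}{(1+W(y))\int L''(\theta,d(\nu_y))\,\nu_y(d\theta)},$$
where primes on $L$ denote derivatives in the action. The function $\kappa_\nu$ is continuous, nonnegative, and bounded uniformly in $\nu$.

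**LEMMA 7.** *Fix a rational $z$, and let $k\to\infty$ through the indices with $z_k=z$. Then $J_k(\nu)/\eta_k$ is bounded uniformly in $\nu$, and for each $\nu$ it converges to $Z^{-1}\varphi(z)\kappa_\nu(z)$.*

*Proof.* All implied constants are uniform in $\nu$. The function $G_\nu$ is bounded, so (3.7) and a change of variable give
$$J_k(\nu)=Z^{-1}\int_{I_k}[G_\nu(y+t)-G_\nu(y)]\,\varphi(y)w_k(y)\,dy+O(\epsilon_k).\tag{3.8}$$
The points $y\in I_k$ with $y+t\notin I_k$ form a set of measure $t_k\le\epsilon_k$, and may be ignored.

For the other $y\in I_k$, write $\nu_{y+t}\propto(1+\chi)\nu_y$. The point $y'=y+\theta_1-\theta$ stays in a fixed compact set, so (3.7) gives
$$\chi(\theta)=\frac{f(y'+t)}{f(y')}-1=\frac{w_k(y'+t)-w_k(y')}{1+W(y')}+O(\epsilon_k).\tag{3.9}$$
Since $\epsilon_k\le a_k^2$, we have $\chi=O(a_k)$.

The actions $d_0=d(\nu_y)$ and $d_1=d(\nu_{y+t})$ satisfy
$$\int L'(\theta,d_0)\,d\nu_y=0,\qquad\int L'(\theta,d_1)(1+\chi)\,d\nu_y=0 .$$
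As $L''$ is bounded away from zero, $d_1-d_0=O(a_k)$. Taylor's formula then yields
$$G_\nu(y+t)-G_\nu(y)=-L'(\theta_1,d_0)\,\frac{\int L'(\theta,d_0)\chi\,d\nu_y}{\int L''(\theta,d_0)\,d\nu_y}+O(a_k^2).$$

The last numerator in (3.9) equals $-2w_k(y)$ at $\theta=\theta_1$, and vanishes if $|\theta-\theta_1|>2^{1-k}$. Also $\nu_y\le C\nu$, because $f$ is positive and continuous. With $o_k=\nu\{0<|\theta-\theta_1|\le2^{1-k}\}$ we obtain
$$G_\nu(y+t)-G_\nu(y)=2w_k(y)\kappa_\nu(y)+O(a_ko_k+a_k^2).$$
Substituting in (3.8),
$$\frac{J_k(\nu)}{\eta_k}=\frac{2}{Z\eta_k}\int_{I_k}\varphi\,\kappa_\nu w_k^2+O(o_k+a_k+1/k).$$
Here $o_k\le1$, $o_k\to0$, and $I_k$ shrinks to $z$. Both assertions follow. ∎

*Proof of Theorem 4*(iii). Existence is part of Lemma 4. Suppose that a least favourable prior $\Pi$, with Bayes estimator $\delta$, has an atom at $\theta_1$. By Lemma 4, $R(\theta_1,\delta)=r(\Pi)>0$, so the open set $\{\delta\ne\tau(\theta_1)\}$ is nonempty. Choose a rational $z$ such that this set meets the hyperplane $x_1=\theta_1+z$.

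Let $\nu^i$ be the posterior given all observations except the $i$th. Then $L(\theta_1,\delta(x))=G_{\nu^i}(x_i-\theta_1)$. The loss is Lipschitz in $\theta$, so shifting one coordinate at a time gives
$$R(\theta_1+t,\delta)-R(\theta_1,\delta)=O(t_k)+\sum_{i=1}^n\int J_k(\nu^i)\prod_{j<i}f(x_j-\theta_1-t)\prod_{j>i}f(x_j-\theta_1)\prod_{j\ne i}dx_j .$$
For $n=1$ the sum is simply $J_k(\Pi)$.

Divide by $\eta_k$ and let $k\to\infty$ with $z_k=z$. The product densities converge in $L^1$, and $t_k=o(\eta_k)$. By Lemma 7 and dominated convergence, the limit is
$$Z^{-1}\varphi(z)\sum_{i=1}^nE_{\theta_1}\kappa_{\nu^i}(z).$$
Every term is nonnegative. The first is positive: every posterior has an atom at $\theta_1$, and $L'(\theta_1,\delta)\ne0$ on a nonempty open subset of the chosen hyperplane. Hence $R(\theta_1+t,\delta)>r(\Pi)$ for some large $k$, contradicting Lemma 4. ∎

The two intermediate stages already occur in the explicit family
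$$f_p(x)\propto\exp\Big(-\frac{x^2}2+2\sum_{k\ge0}\frac{\cos2^kx}{2^{k/2}(k+1)^{p/2}}\Big),\qquad p\ge0 .$$
This is (3.1) with $b_k=(k+1)^{-p}$. By (3.2), $2^k\omega_{f_p}(2^{-k})^2=O((k+1)^{-p})$. Theorem 3 and Lemma 6 give Table 1, for every sample size and every loss satisfying **L1**–**L3**.

**Table 1.** Lengths for which an endpoint prior is least favourable

| Range of $p$ | The set $S(f_p)$ |
|---|---|
| $p>1$ | contains an interval $(0,M)$ |
| $\frac12<p\le1$ | is nowhere dense, but has right density one at $0$ |
| $0\le p\le\frac12$ | is Lebesgue null, but has Hausdorff dimension one in every $(0,M)$ |
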